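# Self-Influence and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A training point affects the loss of a learning algorithm at that point and at all other points. We prove that the first effect controls the second whenever the algorithm minimizes an empirical error plus a penalty. No convexity, smoothness, uniqueness or capacity assumption is needed. For such algorithms pointwise hypothesis stability implies hypothesis stability, and its worst-case form implies uniform stability. We then prove a converse to the stability bounds of Bousquet and Elisseeff. If an empirical risk minimizer has expected generalization gap $G$, then resampling $k$ training points moves its loss function by at most $8\sqrt{k}\,G$ in expected $L_1$ distance, and this order is optimal. With an arbitrary penalty the same law holds up to a remainder, whose total over the whole regularization path we determine up to constants.

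## 1. Introduction

Stability analysis bounds the risk of a learning algorithm by measuring how its output reacts when a training point is removed. Bousquet and Elisseeff (2002) measure the reaction in two places. *Pointwise hypothesis stability* looks at the removed point, and is essentially a measure of overfitting. *Hypothesis stability* looks at a fresh point, and says that the learned function as a whole hardly moves. The latter is usually derived from special structure, such as locality or strong convexity.

The two notions meet in the proof of their Theorem 11. There a change of loss at a point belonging to neither training set is bounded by the pointwise constant. This step is not valid for general algorithms. However, the algorithms for which they obtain new bounds all minimize a penalized empirical error. This suggests a question. *For such an algorithm, can points that have little influence on their own losses have a large influence on the losses of others?*

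We show that they cannot, whatever the loss, the hypothesis space, the penalty and the rule for breaking ties. As a result the usual implication can be reversed: a minimizer that generalizes is stable, at the rate at which it generalizes. In the penalized case a small set of regularization parameters must be excepted. Minimizers also tolerate far larger perturbations than the triangle inequality suggests. With losses in $[0,1]$ and pointwise stability $\beta$, it takes order $\beta^{-2}$ resampled points, rather than $\beta^{-1}$, to change the output substantially.

Section 3 defines the algorithms and the notions of stability. Section 4 contains the main bounds. Section 5 applies them to algorithms that are not uniformly stable, and Section 6 shows that they are optimal.

### Previous work

For empirical risk minimization (ERM), consistency is known to be equivalent to stability *at the removed point* (Mukherjee et al., 2006; Shalev-Shwartz et al., 2010). Mukherjee et al. also showed that this kind of stability does not imply generalization for arbitrary algorithms, so the difficulty with the step above is known. Shalev-Shwartz et al. showed that every learnable problem admits *some* stable algorithm. Our concern is the behavior of a given algorithm at fresh points.

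On that question, Kearns and Ron (1999) obtained hypothesis stability of ERM in the realizable case, where all accurate hypotheses are close to the target. Finite classes were studied by Kutin and Niyogi (2002) and by Rubinstein and Simma (2012). The closest result is due to Caponnetto and Rakhlin (2006). Over a Donsker class, they showed that the diameter of the set of $o(m^{-1/2})$-almost-minimizers tends to zero, with a power rate under entropy and strong approximation assumptions. Kur et al. (2023) went beyond Donsker classes for the square loss over convex classes. Charles and Papailiopoulos (2018) and Escande (2023) use growth conditions on the objective. All these results restrict the class or the geometry of the problem. Our bounds involve only the algorithm's own generalization gap or self-influence.

Several ideas are borrowed. Theorem 7 is a discrete counterpart of the inequality $|H_{ij}|\le\sqrt{H_{ii}H_{jj}}$ for a hat matrix, and its proof uses cyclic monotonicity (Rockafellar, 1970). Treating a block of variables as one variable to gain a square root is the device of Peres (2004) for weighted majorities. Chatterjee and Ray (2024) study perturbed random optimization problems through their near-optimal solutions. Averaging over a parameter in which the optimal value is concave is standard in statistical mechanics.

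## 2. Preliminaries

### 2.1 Notations

Examples are drawn independently from a distribution $D$ on $\mathcal Z$. Let $\mathcal F$ be any nonempty set of hypotheses and let $\ell:\mathcal F\times\mathcal Z\to[0,M]$ be a loss. Samples are multisets, and $U+U'$ is their union with multiplicities. We write

$$R(f)=\mathbb E_z\,\ell(f,z),\qquad R_{emp}(f,U)=\frac1{|U|}\sum_{z\in U}\ell(f,z).$$

An algorithm maps a sample $U$ to a hypothesis $A_U$, so it is deterministic and symmetric. We put $\ell_U=\ell(A_U,\cdot)$ and assume that all maps are measurable. For a random sample $U$ of size $n$, let

$$r_n=\mathbb E\,R(A_U),\qquad e_n=\mathbb E\,R_{emp}(A_U,U),\qquad G_n=r_n-e_n .$$

Thus $G_n$ is the expected generalization gap, with no absolute value. The training set $S$ has size $m\ge2$. For a function $u$ on $\mathcal Z$ we write $\bar u=\mathbb E_z u(z)$ and $\|u\|_1=\mathbb E_z|u(z)|$.

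### 2.2 Main Tools

Suppose a function of $m$ independent variables changes by at most $c$ when one variable is changed. Then its variance is at most $mc^2/4$, and it exceeds its mean by more than $t$ with probability at most $e^{-2t^2/(mc^2)}$ (Steele, 1986; McDiarmid, 1989). We also need two standard estimates.

**Lemma 1** *For every bounded function $u$, real number $c$ and independent $z_1,\dots,z_k\sim D$,*

$$\mathbb E\Big|c+\sum_{i=1}^k u(z_i)\Big|\ge\sqrt{k/8}\;\|u-\bar u\|_1 .$$

**Proof** Let $d_i=u(z_i)-u(z_i')$, where the $z_i'$ are independent copies, and let $\xi_i$ be independent random signs. Twice the left side is at least $\mathbb E|\sum_i d_i|$. The sum $\sum_i d_i$ has the law of $\sum_i\xi_i|d_i|$. By Jensen's inequality given the signs, its mean absolute value is at least $\mathbb E|d_1|\cdot\mathbb E|\sum_i\xi_i|$. The first factor is at least $\|u-\bar u\|_1$. The second is at least $\sqrt{k/2}$ by Khintchine's inequality (Szarek, 1976). ■

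**Lemma 2** *If $\varphi:(0,\infty)\to[0,M]$ is nondecreasing and $\rho>1$, then*

$$\int_0^\infty\big(\varphi(\rho\lambda)-\varphi(\lambda)\big)\frac{d\lambda}{\lambda}\le M\ln\rho .$$

**Proof** The integrand is nonnegative, and its integral over $[a,b]$ is $\int_b^{\rho b}\varphi\,d\lambda/\lambda-\int_a^{\rho a}\varphi\,d\lambda/\lambda\le M\ln\rho$. ■

## 3. Defining Minimizers and Their Stability

Fix any penalty $N:\mathcal F\to[0,\infty)$ and a parameter $\lambda>0$. For a sample $U$ of any size, let

$$F_U(f)=\sum_{z\in U}\ell(f,z)+m\lambda N(f),\qquad V(U)=\inf_{f\in\mathcal F}F_U(f).$$

The weight $m\lambda$ stays fixed when points are removed or added, as in Equations (19) and (20) of Bousquet and Elisseeff. We write $v_n=\mathbb E\,V(U)$ for $|U|=n$.

**Definition 3 (Minimizer)** *An algorithm is a* minimizer *if $F_U(A_U)=V(U)$ for every $U$. Ties may be broken in any way, depending on $U$.*

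The case $N=0$ is ERM. The definition also covers structural risk minimization, Hilbert space regularization and relative entropy regularization. In statements where $\lambda$ varies, we assume that a minimizer is given for each $\lambda>0$, and we write $e_n(\lambda)$, $G_n(\lambda)$ and so on.

**Definition 4 (Stability under Removal)** *The* self-influence *of $z$ when added to $T$ is $I(T,z)=\ell_T(z)-\ell_{T+z}(z)$. For independent $T,z,z'$ with $|T|=n-1$, the* pointwise hypothesis stability *and the* hypothesis stability *are*

$$p_n=\mathbb E\,|I(T,z)|,\qquad h_n=\mathbb E\,|\ell_T(z')-\ell_{T+z}(z')| .$$

*The* uniform stability *at size $n$ is the supremum of $|\ell_T(z')-\ell_{T+z}(z')|$ over all such $T,z,z'$.*

These are the best constants in Definitions 4, 3 and 6 of Bousquet and Elisseeff.

**Definition 5 (Stability under Resampling)** *Let $1\le k\le m$, and let $T,B,B'$ be independent samples of sizes $m-k,k,k$. With $S=T+B$ and $S'=T+B'$, put*

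$$s_k=\mathbb E\,\|\ell_S-\ell_{S'}\|_1 .$$

Two examples show what can happen for algorithms that are not minimizers. First, let $\ell_U(z)$ be the parity of the number of points of $U$ different from $z$. This is a variant of the example of Mukherjee et al. It has $p_n=0$ for all $n$, while $h_n=\mathbb P[z\ne z']$.

Second, let $\ell_U$ be the constant function equal to the parity of the number of points of $U$ in a fixed set of probability $q\le1/4$. Then $G_n=0$ and $p_n=h_n=q$. Also $s_k=\frac12(1-(1-2q)^{2k})$, which is of order $kq$ for $k\le1/q$.

## 4. Stability Bounds for Minimizers

We begin with some elementary consequences of optimality, which are familiar in the case of ERM. Define

$$\Gamma(f)=R(f)+\lambda N(f)-v_m/m .$$

**Lemma 6** *Every minimizer has the following properties.*

1. *$I(T,z)\ge0$, and hence $p_n=r_{n-1}-e_n$.*
2. *$G_n\ge0$ for all $n$. Moreover $\Gamma\ge0$, $\mathbb E\,\Gamma(A_S)=G_m$, and*
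$$R(A_S)-R_{emp}(A_S,S)=\Gamma(A_S)+\frac{v_m-V(S)}m. \tag{1}$$
3. *$e_n(\lambda)$ is nondecreasing in $\lambda$.*

**Proof** For the first claim, add $F_T(A_T)\le F_T(A_{T+z})$ to $F_{T+z}(A_{T+z})\le F_{T+z}(A_T)$. By symmetry, $\mathbb E\,\ell_{T+z}(z)=e_n$.

For the second, every fixed $f$ satisfies $nR(f)+m\lambda N(f)=\mathbb E\,F_U(f)\ge v_n$. Taking $n=m$ gives $\Gamma\ge0$. Substituting the output of the algorithm for $f$ in the outer inequality and averaging gives $nG_n\ge0$. Identity (1) restates $V(S)=F_S(A_S)$, and its expectation is $G_m=\mathbb E\,\Gamma(A_S)$.

For the third, let $f,f'$ be the outputs on $U$ for $\lambda<\lambda'$. Divide each objective by its parameter and add the two optimality inequalities. This gives $(1/\lambda-1/\lambda')\big(R_{emp}(f,U)-R_{emp}(f',U)\big)\le0$. ■

In particular, $p_n$ is the expected difference between the leave-one-out error and the empirical error.

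### 4.1 From Self-Influence to Stability

The question of the introduction is answered by a deterministic inequality.

**Theorem 7** *For every minimizer, every sample $T$ and all $z,z'\in\mathcal Z$,*

$$-I(T+z',z)-I(T+z,z')\;\le\;\ell_T(z')-\ell_{T+z}(z')\;\le\;I(T,z)+I(T,z').$$

**Proof** Let $f_0,f_1,f_2,f_3$ be the outputs on $T$, $T+z$, $T+z'$ and $T+z+z'$. Put $c_j=F_T(f_j)$, $x_j=\ell(f_j,z)$ and $y_j=\ell(f_j,z')$. Optimality gives

$$c_0\le c_2,\qquad c_2+y_2\le c_1+y_1,\qquad c_1+x_1\le c_0+x_0 .$$

The $c_j$ cancel in the sum, leaving $y_2+x_1\le y_1+x_0$. Hence $y_0-y_1\le(x_0-x_1)+(y_0-y_2)$, which is the upper bound. Optimality also gives

$$c_0\le c_3,\qquad c_3+x_3+y_3\le c_2+x_2+y_2,\qquad c_2+y_2\le c_0+y_0 .$$

Their sum is $x_3+y_3\le x_2+y_0$. Hence $y_1-y_0\le(x_2-x_3)+(y_1-y_3)$, which is the lower bound. ■

**Corollary 8** *Let $A$ be a minimizer.*

1. *For every $n\ge2$,*
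$$h_n\le2p_n+2p_{n+1},\qquad h_n\le3p_n+G_n,\qquad G_n\le p_n+2p_{n+1}. \tag{2}$$
2. *If $I(T,z)\le\beta$ for all $z$ and all $T$ of size $m-1$ or $m$, then the uniform stability at size $m$ is at most $2\beta$.*
3. *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(A_S)\le R_{emp}(A_S,S)+\frac{2p_m+4p_{m+1}}{\delta}+M\sqrt{\frac{\ln(2/\delta)}{2m}} .$$

**Proof** Let $X=\ell_T(z')-\ell_{T+z}(z')$ with $|T|=n-1$. Since $I\ge0$, Theorem 7 gives $\mathbb EX_+\le2p_n$ and $\mathbb EX_-\le2p_{n+1}$. Also $\mathbb EX=r_{n-1}-r_n=p_n-G_n$. The three inequalities in (2) now follow from $|X|=X_++X_-$, from $|X|=2X_+-X$, and from $-X\le X_-$.

Part 2 is immediate from Theorem 7. For part 3, use (1). Apply Markov's inequality to $\Gamma(A_S)$ and McDiarmid's inequality to $-V(S)$, whose differences are bounded by $M$, each at level $\delta/2$. Then bound $G_m$ by (2). ■

Part 3 restores, for minimizers, a bound in terms of pointwise stability alone. It is linear in the stability, whereas Theorem 11 of Bousquet and Elisseeff has a square root.

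Part 2 makes every exponential bound for uniformly stable algorithms available from self-influence alone. For instance, under its hypothesis the bound of Nguyen-Cung and Nguyen (2026) gives $|R-R_{emp}|\le C\big(\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/m}\big)$ with probability $1-\delta$, for $\delta\le1/e$ and a universal $C$.

### 4.2 From Generalization to Stability

Every algorithm satisfies $G_m\le p_m+h_m$, because $G_m=(r_{m-1}-e_m)+(r_m-r_{m-1})$. For minimizers this can be reversed.

**Theorem 9** *If $N=0$, every minimizer satisfies*

$$p_m\le G_{m-1},\qquad h_m\le3G_{m-1}+G_m .$$

*For an arbitrary penalty there is a function $\omega\ge0$ with $\int_0^\infty\omega(\lambda)\,d\lambda/\lambda\le 2M/(m-1)$ such that, at every $\lambda$,*

$$p_m\le2G_{m-1}+\omega(\lambda),\qquad h_m\le6G_{m-1}+G_m+3\omega(\lambda).$$

The first inequality is the known relation for ERM. The bound on $\omega$ implies that $\omega\le 2M/(\eta(m-1))$ outside a set of parameters of logarithmic measure at most $\eta$.

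**Proof** By (2) it suffices to bound $p_m=G_{m-1}+e_{m-1}-e_m$. For $|U|=n$ and $\tau>0$, let

$$W_n(\tau)=\mathbb E\inf_f\big[\tau R_{emp}(f,U)+N(f)\big].$$

The empirical error on $S$ is the average of the empirical errors on its $m$ subsamples of size $m-1$. Therefore $W_{m-1}\le W_m$. When $N=0$ this says $e_{m-1}\le e_m$, which proves the first part.

In general, put $\rho=m/(m-1)$, $\tau=1/\lambda$ and $\tau'=\tau/\rho$, so that $\tau-\tau'=\tau/m$. At size $m$, the algorithm with parameter $\rho\lambda$ attains $W_m(\tau')$. At size $m-1$, the algorithms with parameters $\lambda$ and $\lambda/\rho$ attain $W_{m-1}(\tau')$ and $W_{m-1}(\tau)$. Using these three outputs, in this order, as competitors gives

$$\begin{aligned}
W_m(\tau)&\le W_m(\tau')+\tfrac{\tau}{m}\,e_m(\rho\lambda),\\
W_m(\tau')&\le W_{m-1}(\tau')+\tfrac{\tau'}{m}\,G_{m-1}(\lambda),\\
W_{m-1}(\tau')&\le W_{m-1}(\tau)-\tfrac{\tau}{m}\,e_{m-1}(\lambda/\rho).
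\end{aligned}$$

The middle line uses the fact that a hypothesis trained on $m-1$ points of $S$ has expected empirical error $e_{m-1}+G_{m-1}/m$ on $S$. Add the three lines and use $W_{m-1}(\tau)\le W_m(\tau)$. The result is $e_{m-1}(\lambda/\rho)-e_m(\rho\lambda)\le G_{m-1}(\lambda)$. Hence $p_m\le2G_{m-1}+\omega$, where

$$\omega(\lambda)=\big[e_{m-1}(\lambda)-e_{m-1}(\lambda/\rho)\big]+\big[e_m(\rho\lambda)-e_m(\lambda)\big].$$

By Lemmas 6 and 2, $\omega$ is nonnegative and its integral is at most $2M\ln\rho\le2M/(m-1)$. ■

### 4.3 A Square-Root Law for Resampling

We now take $S,S'$ as in Definition 5 and write $u=\ell_S-\ell_{S'}$. The idea is to evaluate both outputs on a third sample that shares $T$. If the algorithm generalizes, both are nearly optimal there. But the $k$ fresh points would separate their objective values unless $u$ were nearly constant.

**Lemma 10** *Let $A$ be any algorithm with $F_S(A_S)\le V(S)+m\varepsilon$ for all $S$ of size $m$. Then*

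$$\mathbb E\,\|u-\bar u\|_1\le\sqrt{32}\,\Big(\sqrt k\,G_m+\frac{m\varepsilon}{\sqrt k}\Big).$$

**Proof** Draw a further independent block $B''$ of size $k$ and let $S''=T+B''$. Consider the nonnegative, identically distributed variables

$$\Delta=F_{S''}(A_S)-V(S''),\qquad\Delta'=F_{S''}(A_{S'})-V(S'').$$

We have $F_{S''}(A_S)=F_S(A_S)+\sum_{z\in B''}\ell_S(z)-\sum_{z\in B}\ell_S(z)$. The two sums have means $kr_m$ and $ke_m$. Since $S$ and $S''$ have the same law,

$$\mathbb E\Delta=\mathbb E\Delta'\le kG_m+m\varepsilon. \tag{3}$$

On the other hand, $\Delta-\Delta'=c+\sum_{z\in B''}u(z)$, where $c=F_T(A_S)-F_T(A_{S'})$. The pair $(c,u)$ is independent of $B''$. Applying Lemma 1 conditionally on this pair gives

$$\sqrt{k/8}\;\mathbb E\|u-\bar u\|_1\le\mathbb E|\Delta-\Delta'|\le2(kG_m+m\varepsilon).\qquad■$$

**Theorem 11** *Let $A$ be a minimizer and $1\le k\le m$.*

1. *If $N=0$, then $s_k\le8\sqrt k\,G_m$.*
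2. *For every penalty and every $\lambda$,*
$$s_k\le32\sqrt k\,\max\big\{p_n:\ m\le n\le m+\lceil\sqrt k\,\rceil\big\}.$$
3. *For every penalty,*
$$\int_0^\infty\Big(s_k(\lambda)-16\sqrt k\,G_m(\lambda)\Big)_+\frac{d\lambda}{\lambda}\le\frac{2M\sqrt k}{m}.$$

**Proof** Write $G=G_m$ and keep the notation of the previous proof. Lemma 10 gives

$$s_k\le\sqrt{32k}\,G+\mathbb E|\bar u|, \tag{4}$$

so it remains to control $\bar u=R(A_S)-R(A_{S'})$. Since $\Gamma(A_S)$ and $\Gamma(A_{S'})$ are nonnegative with mean $G$,

$$\mathbb E|\bar u|\le2G+\lambda\,\mathbb E\,|N(A_S)-N(A_{S'})|. \tag{5}$$

Part 1 follows from (4) and (5).

*Part 2.* We evaluate both outputs on a slightly larger sample. Let $p$ be the maximum in the statement, let $j=\lceil\sqrt k\,\rceil$, and let $C$ be a new independent sample of size $j$. Define $\widehat\Delta,\widehat\Delta'\ge0$ like $\Delta,\Delta'$, with $S''+C$ in place of $S''$. By (3),

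$$\mathbb E\widehat\Delta\le kG+jr_m-(v_{m+j}-v_m).$$

From $V(U+z)\ge V(U)+\ell_{U+z}(z)$ we get $v_n-v_{n-1}\ge e_n$. For $m<n\le m+j$, Lemma 6 gives

$$r_m-e_n=\sum_{i=m+1}^np_i-\sum_{i=m+1}^{n-1}G_i\le(n-m)p .$$

Summing over $n$ yields $\mathbb E\widehat\Delta\le kG+j(j+1)p/2$. Now

$$\sum_{z\in C}u(z)=(\widehat\Delta-\widehat\Delta')-(\Delta-\Delta').$$

By Jensen's inequality in $C$, it follows that $j\,\mathbb E|\bar u|\le4kG+j(j+1)p$. Thus $\mathbb E|\bar u|\le\sqrt k\,(4G+3p)$. Finally $G\le3p$ by (2), and the claim follows from (4) because $3\sqrt{32}+15<32$.

*Part 3.* We evaluate both outputs with a slightly smaller parameter. Let $\theta=\sqrt k/m\le1$ and $w(\lambda)=e_m(\lambda)-e_m(\lambda/(1+\theta))\ge0$. Put

$$\widetilde F(f)=F_{S''}(f)+\theta m\,R_{emp}(f,S'')=(1+\theta)F_{S''}(f)-\theta m\lambda N(f). \tag{6}$$

This function is minimized by the output $\tilde f$ on $S''$ for the parameter $\lambda/(1+\theta)$. Let $\widetilde\Delta=\widetilde F(A_S)-\widetilde F(\tilde f)\ge0$, and define $\widetilde\Delta'$ likewise from $A_{S'}$. As $F_{S''}(\tilde f)\ge V(S'')$, the first form in (6) gives

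$$\widetilde\Delta\le\Delta+\theta m\big(R_{emp}(A_S,S'')-R_{emp}(\tilde f,S'')\big).$$

The mean of $R_{emp}(A_S,S'')$ is $e_m(\lambda)+kG/m$. Hence $\mathbb E\widetilde\Delta\le(1+\theta)kG+\theta mw$. The second form in (6) gives

$$\theta m\lambda\big(N(A_S)-N(A_{S'})\big)=(1+\theta)(\Delta-\Delta')-(\widetilde\Delta-\widetilde\Delta').$$

Therefore

$$\lambda\,\mathbb E|N(A_S)-N(A_{S'})|\le\frac{4(1+\theta)kG}{\theta m}+2w\le8\sqrt k\,G+2w .$$

With (4) and (5) we obtain $s_k\le16\sqrt k\,G+2w$. By Lemma 2, $\int_0^\infty w\,d\lambda/\lambda\le M\ln(1+\theta)\le M\sqrt k/m$. ■

### 4.4 Bounds with the Realized Gap

An algorithm may overfit on some samples and not on others, so that $G_m$ is large. Even then, it is unlikely that two runs both generalize and yet differ substantially.

**Theorem 12** *Let $A$ be a minimizer and let $\eta,a,t>0$. Let $\mathcal E$ be the event that $R(A_U)-R_{emp}(A_U,U)\le\eta$ for both $U=S$ and $U=S'$. Then*

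$$\mathbb P\big[\mathcal E\text{ and }\|u-\bar u\|_1>t\big]\le\frac{7\sqrt k\,(\eta+a)}{t}+2e^{-2ma^2/M^2}.$$

*If $N=0$, the same bound holds with $\|u\|_1$ in place of $\|u-\bar u\|_1$.*

**Proof** The set $\mathcal F'=\{f:\Gamma(f)\le\eta+a\}$ does not depend on the sample. Let $\mathcal H$ be the event that $A_S$ and $A_{S'}$ both lie in $\mathcal F'$. By (1) and McDiarmid's inequality, $\mathbb P[\mathcal E\setminus\mathcal H]\le2e^{-2ma^2/M^2}$. If $\mathcal F'$ is empty we are done.

Otherwise fix $\varepsilon>0$. Let $A'_S=A_S$ when $A_S\in\mathcal F'$, and in the remaining cases let $A'_S$ minimize $F_S$ over $\mathcal F'$ to within $m\varepsilon$. Since $F_S(A'_S)\ge V(S)$, the expected gap of $A'$ is at most $\mathbb E\,\Gamma(A'_S)\le\eta+a$. Apply Lemma 10 to $A'$ and the class $\mathcal F'$. The two algorithms agree on $\mathcal H$, so letting $\varepsilon\to0$ gives

$$\mathbb E\big[\|u-\bar u\|_1\mathbf 1_{\mathcal H}\big]\le\sqrt{32k}\,(\eta+a).$$

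If $N=0$, then also $|\bar u|=|\Gamma(A_S)-\Gamma(A_{S'})|\le\eta+a$ on $\mathcal H$. Both claims follow from Markov's inequality, since $\sqrt{32}+1<7$. ■

## 5. Stable Minimizers

Any bound on the expected gap now yields a stability bound. For binary classification with the $\{0,1\}$ loss, $s_k$ is the probability that the two classifiers disagree at a test point. So two runs of any ERM, on samples differing in $k$ resampled points, disagree with probability at most $8\sqrt k\,G_m$, at any noise level.

In the first two examples we use the standard fact that, for a $\sigma$-Lipschitz cost, $G_n$ is at most $2\sigma$ times the Rademacher complexity of the class. The complexities of the $\ell_1$ and Hilbert balls are also standard (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

**Example 1 (Constrained Lasso)** Consider ERM over linear predictors with $\|w\|_{\ell_1}\le\nu$, for inputs in $[-1,1]^d$ and a bounded $\sigma$-Lipschitz cost. Sparse methods of this kind are not uniformly stable (Xu et al., 2012). However, $G_n\le2\sigma\nu\sqrt{2\ln(2d)/n}$, so Theorems 9 and 11 give

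$$h_m\le8\sigma\nu\sqrt{\frac{2\ln(2d)}{m-1}},\qquad s_k\le16\sigma\nu\sqrt{\frac{2k\ln(2d)}{m}} .$$

There is no condition on the design or on the choice among solutions, and the cost need not be convex.

**Example 2 (SVM with a bias)** Bousquet and Elisseeff ask whether an unpenalized bias $b$ can be included in their analysis of the SVM. Take the hinge loss of $f+b$, a kernel bounded by $\kappa^2$ on the diagonal, and $N(f,b)=\|f\|^2$. Comparison with $(0,0)$ shows that $\|f_S\|\le\lambda^{-1/2}$. Put $L=1+\kappa/\sqrt\lambda$. Clipping $b$ to $[-L,L]$ does not increase any loss, so we choose a solution with $|b|\le L$ and restrict $\mathcal F$ to these two ranges. Then $G_m\le4L/\sqrt m$.

Strong convexity in $f$ gives $m\lambda\|f_S-f_{S'}\|^2\le F_{S'}(A_S)-V(S')$. The right side has the law of $\Delta$, so its mean is at most $kG_m$. Consequently

$$\lambda\,\mathbb E|N(A_S)-N(A_{S'})|\le2\sqrt\lambda\;\mathbb E\|f_S-f_{S'}\|\le2\sqrt{kG_m/m}\le\sqrt k\,(G_m+1/m).$$

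By (4) and (5), at every $\lambda$,

$$s_k\le37\Big(1+\frac\kappa{\sqrt\lambda}\Big)\sqrt{\frac km}.$$

For the zero kernel, fair labels and odd $m$, the bias is the majority label. Resampling one point reverses it with probability of order $m^{-1/2}$, and a reversal changes every loss by $2$. Thus the SVM with a bias is not uniformly stable, and for fixed $\lambda$ and $\kappa$ its worst-case $s_1$ has exact order $m^{-1/2}$ along odd $m$.

**Example 3 (Least squares over any class)** For the square loss, the losses of two predictions $a$ and $b$ differ by $2|a-b|\,|y-(a+b)/2|$. Suppose that labels and predictions are bounded, and that the noise satisfies $\mathbb E[\,|y-c|\mid x]\ge\zeta>0$ for all $c$ and $x$. Then least squares over any class, convex or not, has stable predictions:

$$\mathbb E\,|A_S(x)-A_{S'}(x)|\le\frac{s_k}{2\zeta}\le\frac{4\sqrt k\,G_m}{\zeta}.$$

## 6. Discussion

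The square-root law is optimal throughout its range, and so is the remainder in the penalized case.

**Theorem 13** *Let $1\le k\le m$ and $M,\eta>0$.*

1. *The supremum of $s_k$, over all ERM problems with losses in $[0,M]$ and $G_m\le\eta$, lies between $\frac1{52}\min(M,\sqrt k\,\eta)$ and $8\min(M,\sqrt k\,\eta)$.*
2. *For some convex problem, the integral in Theorem 11 is at least $M\sqrt k/(68m)$.*

The proof is in Appendix A. Three short examples show that the other features of our statements are also needed.

*Two sample sizes are needed in Corollary 8.* Let $D$ be uniform on a large finite set. Let the hypotheses be the subsets $C\subset\mathcal Z$, with $\ell(C,z)=\mathbf 1_{\{z\notin C\}}$ and $N=0$. Return $\mathcal Z$ on samples of size less than $m$, and the set of training points otherwise. This is an ERM with $p_m=0$ and $h_m=G_m\ge1-m/|\mathcal Z|$.

*The factor 2 for uniform stability is exact.* Take hypotheses $f_0,f_1,f_2$ whose losses at two points $z,z'$ are $(1,2)$, $(0,0)$ and $(1,1)$, and which have zero loss at a third point. Let the values of $m\lambda N$ be $0,1,0$. Return $f_0$ if the counts of $(z,z')$ in the sample are $(0,0)$, return $f_2$ if they are $(0,1)$, and return $f_1$ otherwise. This is a minimizer, and all its self-influences are at most $1$. Adding $z$ to a sample with counts $(0,0)$ changes the loss at $z'$ by $2$.

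*The remainder in Theorem 9 has the right size.* Take two hypotheses with constant losses $0$ and $M$, and penalties $M$ and $0$ respectively. All gaps vanish. Yet $p_m=h_m=M$ for $1-1/m<\lambda<1$, an interval of logarithmic length at least $1/m$.

Our results concern the loss that is being minimized, and global or nearly global minima. They make no claim about local minima. The bounds can also be loose for a particular algorithm, since a point may have a large influence on itself and almost none on others.

## 7. Conclusion

For an algorithm that minimizes a penalized empirical error, the influence of one point on another is bounded by the influences of the two points on themselves. Hypothesis stability is therefore necessary for such an algorithm to generalize, outside a small set of regularization parameters. The effect of resampling grows at most as the square root of the number of points resampled. It remains open to what extent these conclusions hold for iterative methods stopped far from a minimum.

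## Appendix A. Proof of Theorem 13

*Part 1.* The upper bound follows from Theorem 11 and $s_k\le M$.

For the lower bound, let $D$ be uniform on $\{-1,1\}^K$, let $\mathcal F=\{1,\dots,K\}$, and let $\ell(j,z)=(1-z^j)/2$, where $z^j$ is the $j$-th coordinate. Put $X_j=\sum_{z\in S}z^j$. Let $J=A_S$ be the least index maximizing $X_j$, and let $J'=A_{S'}$. Every hypothesis has risk $1/2$, and distinct hypotheses are at $L_1$ distance $1/2$. Hence

$$G:=G_m=\frac{\mathbb E\max_jX_j}{2m},\qquad s_k=\tfrac12\,\mathbb P[J\ne J'].$$

As a function of $K$, the gap starts at $0$ and tends to $1/2$. Each increment is at most $\mathbb E(X_{K+1}-X_1)_+/(2m)\le1/\sqrt{8m}$. We can thus choose $K$ so that

$$\frac1{4\sqrt k}\le G\le\frac1{\sqrt k}.$$

Let $Y_j=\sum_{z\in B}z^j$. Since $J'$ is independent of $B$, we have $\mathbb EY_{J'}=0$ and $\mathbb EY_{J'}^2=k$. By symmetry, given $X_J$, the variable $Y_J$ is a sum of $k$ draws without replacement from $m$ signs with total $X_J$. Therefore

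$$\mathbb EY_J=2kG,\qquad\mathbb E[Y_J^2\mid X_J]\le k+(kX_J/m)^2 .$$

Changing one example changes $X_J=\max_jX_j$ by at most $2$, so its variance is at most $m$. It follows that $\mathbb EY_J^2\le2k+4k^2G^2$. The difference $Y_J-Y_{J'}$ vanishes when $J=J'$, so the Cauchy–Schwarz inequality gives

$$4k^2G^2=\big(\mathbb E[Y_J-Y_{J'}]\big)^2\le\mathbb P[J\ne J']\cdot2\,(3k+4k^2G^2).$$

Thus $\mathbb P[J\ne J']\ge2kG^2/(3+4kG^2)\ge1/26$, and $s_k\ge1/52$. Multiplying the loss by $\min(M,\sqrt k\,\eta)$ leaves the algorithm unchanged, makes the gap at most $\eta$, and gives the claim.

*Part 2.* By scaling the loss and the penalty we may take $M=1$. Let $\mathcal F=[0,1]$, $\ell(f,z)=1-fz$ and $N(f)=f^2/2$. Let $z$ be uniform on $\{1-2\alpha,1\}$ with $\alpha=1/34$. For $\lambda\ge1$ the output is the sample mean divided by $\lambda$, so $G_m=\alpha^2/(m\lambda)$.

The difference $A_S-A_{S'}$ is $\alpha/(m\lambda)$ times a sum of $2k$ independent signs. Khintchine's inequality then gives $s_k\ge(1-\alpha)\alpha\sqrt k/(m\lambda)$. Hence

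$$s_k-16\sqrt k\,G_m\ge\frac{\alpha(1-17\alpha)\sqrt k}{m\lambda}=\frac{\sqrt k}{68\,m\lambda}.$$

Integrating against $d\lambda/\lambda$ over $[1,\infty)$ completes the proof. ■
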